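# A short convergence proof for the inertial split projection and contraction method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Maluleka, Ugwunnadi, Aphane, Abass and Khan for an inertial Halpern projection and contraction method in $p$-uniformly convex and uniformly smooth Banach spaces. The operator is pseudomonotone, weakly sequentially continuous and Lipschitz of order $p-1$, and the iterates are assumed to meet the step conditions of the method. We take the theorem in the form used in its original proof: the smoothness constant of the dual space satisfies $C_q<q$, the split step has exponent $1/(q-1)$, and the fixed point is the second argument of the Bregman distance. Examples show that the printed statement is false without either of the first two corrections. The proof uses no auxiliary lemma on real sequences, and it closes a gap concerning unbounded step sizes.

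*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25.

*Key words and phrases.* Projection and contraction method, pseudomonotone variational inequality, Halpern iteration, split fixed point problem, Bregman distance.

## 1. Introduction

Given a nonempty closed convex set $C$ in a real Banach space $E$ and an operator $A:E\to E^*$, the variational inequality problem asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

Its solution set is written $VI(C,A)$.

In a Hilbert space, Korpelevich's extragradient method [8] uses two projections onto $C$ per step. The projection and contraction method of He [6] uses one:

$$\begin{cases}w_n=P_C(x_n-\tau Ax_n),\\ g_n=x_n-w_n-\tau(Ax_n-Aw_n),\\ x_{n+1}=x_n-\rho_ng_n,\end{cases}\tag{1.2}$$

where $\rho_n$ is computed from the iterates. Dong et al. [4] added an inertial term and obtained weak convergence. Maluleka et al. [10] moved the method to Banach spaces and combined it with a split fixed point step and the anchoring of Halpern [5]. Their main result, [10, Theorem 1.3], asserts strong convergence to the Bregman projection of the anchor onto the solution set.

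Such theorems are usually proved with the recursion lemma of Xu [16] and a subsequence lemma, such as that of Maingé [9] or of Saejung and Yotkaew [11]; a recent variant is [3, Lemma 3.1]. The closest general result we know is that of Aoyama, Kimura and Kohsaka [2, Theorem 4.1], on Halpern's iteration for strongly relatively nonexpansive sequences. Aoyama [1] shortened other convergence proofs by reducing them to results of this kind.

That reduction is not directly available here, because the split step need not be strongly nonexpansive (Example 2.3). The same obstacle affects [10]: the derivation of (1.58) there needs bounded step sizes $\lambda_n$, which are not assumed. In addition, Claim 1 of that proof is stated without proof.

**Question.** Does the theorem of [10] have a short, complete proof that allows unbounded step sizes?

It does, once the statement is brought into line with what the proof in [10] uses. Three adjustments are needed.

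1. We assume $C_q<q$. This is not listed in [10], but the positivity of $1-C_q/q$ is used in (1.50) and (1.54) there. It holds in Hilbert spaces with $p=2$. Without it the theorem is false (Example 2.1).
2. The exponent $1/(p-1)$ in [10, (1.34)] is read as $1/(q-1)$, as in the derivation of [10, (1.46)]. With the printed exponent the theorem is false (Example 2.2).
3. In the definition of a Bregman strongly nonexpansive mapping, the fixed point is the second argument of $\Delta_p$, as in [10, (1.51) and (1.60)]. The definition printed in [10] has the opposite order.

No other hypothesis is added, and several are dropped.

The proof subtracts from the Bregman distance of $x_n$ to the limit the decrease that the next two inner steps will achieve. This pairs the fixed point residual of iteration $n$ with the other two residuals of iteration $n+1$. All three then concern the same point $x_{n+1}$, so the length of the split step never has to be estimated.

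The remaining ideas are adapted from earlier work. The contraction estimate follows [6, 10], the estimate for the anchor step is that of [7, Lemma 3.2], and the final recursion is that of [16]. Testing a Halpern recursion along a subsequence is the idea behind [9, 11]. The conclusion of Lemma 1.3 is known in Hilbert spaces from Vuong [14]; we give a direct argument.

We now fix notation. Let $E$ be $p$-uniformly convex and uniformly smooth, $p\ge2$, and let $1/p+1/q=1$. Then $E$ is reflexive, and the duality mapping $J:E\to E^*$, determined by $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$, is a bijection. We use the letter $J$ in every space, and write $\rightharpoonup$ for weak convergence. The Bregman distance is

$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p.$$

Expanding both sides verifies the identity

$$\Delta_p(x',e)=\Delta_p(x,e)+\Delta_p(x',x)+\langle Jx'-Jx,x-e\rangle.\tag{1.3}$$

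We quote two standard facts. First, by Xu [15], there are constants $\pi_p,C_q>0$ such that

$$\pi_p\|x-y\|^p\le\Delta_p(x,y)\le\frac{C_q}{q}\|Jx-Jy\|^q\quad(x,y\in E).\tag{1.4}$$

The upper bound is the smoothness inequality $\|\phi-\psi\|^q\le\|\phi\|^q-q\langle\psi,J^{-1}\phi\rangle+C_q\|\psi\|^q$ in $E^*$, with $\phi=Jy$ and $\psi=Jy-Jx$.

Second (see [12]), the Bregman projection $w=\Pi_Kx$ onto a nonempty closed convex set $K$ exists and is the unique $w\in K$ with

$$\langle Jx-Jw,e-w\rangle\le0\quad\text{for all }e\in K.\tag{1.5}$$

Put $c=C_q/q$. From (1.3) and (1.4) we obtain

$$\pi_p\|x-x'\|^{p-1}\le\|Jx-Jx'\|,\tag{1.6}$$

$$\Delta_p(x,e)\le\Delta_p(x',e)+\langle Jx-Jx',x-e\rangle,\tag{1.7}$$

$$\Delta_p(x,e)-\Delta_p\big(J^{-1}(Jx-h),e\big)\ge\langle h,x-e\rangle-c\|h\|^q.\tag{1.8}$$

Indeed, (1.7) and (1.8) come from the lower and upper bounds for $\Delta_p(x',x)$ in (1.3), and (1.6) follows from (1.7) with $e=x'$.

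For a mapping $T:E\to E$, let $F(T)$ be its fixed point set. Let $\hat F(T)$ be the set of weak limits of sequences $\{x_k\}$ with $Tx_k-x_k\to0$. We call $T$ *Bregman strongly nonexpansive* if $\hat F(T)\ne\emptyset$ and, for every $e\in\hat F(T)$:

- $\Delta_p(Tx,e)\le\Delta_p(x,e)$ for all $x$;
- $\Delta_p(Tx_k,x_k)\to0$ whenever $\{x_k\}$ is bounded and $\Delta_p(x_k,e)-\Delta_p(Tx_k,e)\to0$.

Taking $x=e$ shows that then $\hat F(T)=F(T)$. A mapping $S$ with a fixed point is of *$\xi$-Bregman demigeneralized type* if

$$\Delta_p(y,Sy)\le\xi\langle Jy-JSy,y-e\rangle\quad\text{for all }y\text{ and all }e\in F(S).\tag{1.9}$$

**Assumption 1.1.**

**(C1)** $E_1$ and $E_2$ are $p$-uniformly convex, uniformly smooth real Banach spaces, and $C\subset E_1$ is nonempty, closed and convex. The constant $\pi_p$ is valid in both spaces. The constant $C_q$ is valid for $E_1$, and $C_q<q$.

**(C2)** $A:E_1\to E_1^*$ satisfies $\|Ax-Ay\|\le L\|x-y\|^{p-1}$ on $E_1$. It is pseudomonotone on $C$: for $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

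**(C3)** If $x_k\in C$ and $x_k\rightharpoonup x$, then $Ax_k\rightharpoonup Ax$.

**(C4)** $B:E_1\to E_2$ is bounded and linear, and $T:E_1\to E_1$ is Bregman strongly nonexpansive. The mapping $S:E_2\to E_2$ satisfies (1.9) with $\xi>0$, and $I-S$ is demiclosed at $0$, that is, $\hat F(S)=F(S)$.

**(C5)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\mu_n=o(\alpha_n)$.

**(C6)** $\Gamma:=VI(C,A)\cap B^{-1}(F(S))\cap F(T)$ is nonempty.

Every $e\in\Gamma$ satisfies

$$\langle Ax,x-e\rangle\ge0,\qquad\Delta_p(Ty,e)\le\Delta_p(y,e),\qquad\Delta_p(y',Sy')\le\xi\langle Jy'-JSy',y'-Be\rangle$$

for all $x\in C$, $y\in E_1$ and $y'\in E_2$. Conversely, any $e\in C$ satisfying these inequalities lies in $\Gamma$: let $x$ tend to $e$ along segments in $C$, and take $y=e$ and $y'=Be$. Each inequality is a continuous affine condition on $e$. Hence $\Gamma$ is closed and convex, and $\Pi_\Gamma$ is defined.

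**Algorithm 1.2** ([10, Algorithm 1.2]). Fix $u,x_0,x_1\in E_1$ and $\theta,\tau,K^*,\epsilon>0$. For $n\ge1$, proceed as follows.

**Step 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|Jx_n-Jx_{n-1}\|\le\mu_n$.

**Step 2.** Put

$$y_n=J^{-1}\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big),\qquad w_n=\Pi_CJ^{-1}(Jy_n-\tau Ay_n).$$

**Step 3.** Put

$$g_n=Jy_n-Jw_n-\tau(Ay_n-Aw_n),\qquad v_n=J^{-1}(Jy_n-\rho_ng_n),$$

where $\rho_n^{q-1}=K^*\|Jy_n-Jw_n\|^q/\|g_n\|^q$ if $g_n\ne0$, and $\rho_n=0$ otherwise. It is required that

$$\langle g_n,y_n-w_n\rangle\ge K^*\|Jy_n-Jw_n\|^q.\tag{1.10}$$

**Step 4.** Put $h_n=B^*(JBv_n-JSBv_n)$ and

$$z_n=J^{-1}(Jv_n-\lambda_nh_n),\qquad x_{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)JTz_n\big).$$

If $Bv_n=SBv_n$, then $h_n=0$ and the value of $\lambda_n>0$ is irrelevant. Otherwise $h_n\neq0$ by (1.9), and it is required that

$$\epsilon\le\lambda_n\le\left(\frac{\pi_pq\|Bv_n-SBv_n\|^p}{C_q\xi\|h_n\|^q}-\epsilon\right)^{1/(q-1)}.\tag{1.11}$$

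Our $g_n$ is $Jd_n$ in [10]. As there, (1.10) and (1.11) are conditions that the run must meet at every step. The algorithm in [10] stops if $y_n=w_n$; we simply continue with $v_n=y_n$.

For the rest of this section, Assumption 1.1 is in force, and we put

$$x^*=\Pi_\Gamma u,\qquad D(x)=\Delta_p(x,x^*),\qquad r_n=D(y_n)-D(z_n).$$

**Lemma 1.3.** *If $w_k\in C$, $w_k\rightharpoonup\bar x$, and $\liminf_k\langle Aw_k,x-w_k\rangle\ge0$ for every $x\in C$, then $\bar x\in VI(C,A)$.*

*Proof.* Since $C$ is weakly closed, $\bar x\in C$. Suppose that $\langle A\bar x,x-\bar x\rangle<0$ for some $x\in C$. By continuity, some $m=\bar x+t(x-\bar x)$ with $0<t<1$ satisfies $\langle Am,x-\bar x\rangle<0$.

For large $k$ we then have $\langle Am,m-w_k\rangle<0$, and so $\langle Aw_k,m-w_k\rangle<0$ by pseudomonotonicity. By (C3),

$$\langle Aw_k,x-w_k\rangle<\langle Aw_k,x-m\rangle\longrightarrow(1-t)\langle A\bar x,x-\bar x\rangle<0,$$

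contrary to the hypothesis. $\square$

**Lemma 1.4.** *We have $r_n\ge0$ for all $n$. If $r_n\to0$ and $y_n\rightharpoonup\bar x$ along a subsequence, then $\bar x\in VI(C,A)$ and $B\bar x\in F(S)$.*

*Proof.* By (1.5), the definition of $w_n$ gives

$$\langle g_n,x-w_n\rangle\le\tau\langle Aw_n,x-w_n\rangle\quad(x\in C).\tag{1.12}$$

For $x=x^*$, the right side is nonpositive by pseudomonotonicity. Hence, by (1.10),

$$\langle g_n,y_n-x^*\rangle\ge\langle g_n,y_n-w_n\rangle\ge K^*\|Jy_n-Jw_n\|^q=\rho_n^{q-1}\|g_n\|^q.\tag{1.13}$$

The last equality also holds when $g_n=0$, since (1.10) then forces $y_n=w_n$. Next, (1.9), (1.4) and (1.11) give

$$\langle h_n,v_n-x^*\rangle\ge\frac{\pi_p}{\xi}\|Bv_n-SBv_n\|^p\ge c(\lambda_n^{q-1}+\epsilon)\|h_n\|^q.\tag{1.14}$$

Apply (1.8) to the steps $y_n\mapsto v_n$ and $v_n\mapsto z_n$, and add. By (1.13), (1.14) and $c<1$,

$$r_n\ge(1-c)\|\rho_ng_n\|^q+c\epsilon^2\|h_n\|^q\ge0.\tag{1.15}$$

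Now take limits along the given subsequence. By (1.15), $\rho_ng_n\to0$ and $h_n\to0$. By (C2) and (1.6),

$$\|g_n\|\le(1+\tau L/\pi_p)\|Jy_n-Jw_n\|,$$

so $\rho_n$ is bounded away from zero on the indices where $g_n\ne0$. Therefore $g_n\to0$, and the equality in (1.13) gives $Jy_n-Jw_n\to0$. Also $Jy_n-Jv_n=\rho_ng_n\to0$. By (1.6), both $w_n$ and $v_n$ converge weakly to $\bar x$.

Now (1.12) and Lemma 1.3 give $\bar x\in VI(C,A)$. Finally, (1.14) gives $Bv_n-SBv_n\to0$, so $B\bar x\in F(S)$ by (C4). $\square$

**Theorem 1.5.** *Under Assumption 1.1, every sequence $\{x_n\}$ generated by Algorithm 1.2, with (1.10) and (1.11) met at each step, converges strongly to $\Pi_\Gamma u$.*

*Proof.* Put

$$\begin{aligned}a_n&=D(x_n)-r_n,&\qquad t_n&=D(z_n)-D(Tz_n)\ge0,\\ b_n&=\langle Ju-Jx^*,x_{n+1}-x^*\rangle,&\qquad\delta_n&=\mu_n\|y_n-x^*\|.\end{aligned}$$

Since $\|Jy_n-Jx_n\|\le\mu_n$, (1.6) gives $y_n-x_n\to0$, and (1.7) gives $D(y_n)\le D(x_n)+\delta_n$. Thus

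$$D(Tz_n)+t_n=D(z_n)\le a_n+\delta_n.\tag{1.16}$$

Apply (1.7) with $x=x_{n+1}$ and $e=x^*$, once with $x'=Tz_n$ and once with $x'=x^*$. Adding with weights $1-\alpha_n$ and $\alpha_n$ gives $D(x_{n+1})\le(1-\alpha_n)D(Tz_n)+\alpha_nb_n$. By (1.16),

$$D(x_{n+1})\le(1-\alpha_n)(a_n-t_n)+\alpha_nb_n+\delta_n.\tag{1.17}$$

**Claim 1.** *The sequence $\{x_n\}$ is bounded.*

Let $n$ be so large that $\mu_n\le\alpha_n$ and $\|y_n-x_n\|\le1$. If $D(x_{n+1})>D(x_n)$, then $a_n-t_n\le D(x_{n+1})$, and (1.17) and (1.4) give

$$D(x_{n+1})\le b_n+\|x_n-x^*\|+1\le M\,D(x_{n+1})^{1/p}+1,$$

where $M=(\|Ju-Jx^*\|+1)\pi_p^{-1/p}$. As $p>1$, this bounds $D(x_{n+1})$ by a constant $R$ independent of $n$. So $D(x_{n+1})\le\max\{D(x_n),R\}$ for all large $n$, and (1.4) proves the claim.

It follows that $\{b_n\}$ is bounded and $\delta_n=o(\alpha_n)$. By (1.16), $\{z_n\}$ and $\{Tz_n\}$ are bounded. Since $Jx_{n+1}-JTz_n=\alpha_n(Ju-JTz_n)$, (1.6) gives

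$$x_{n+1}-Tz_n\to0.\tag{1.18}$$

**Claim 2.** *For each $\eta>0$, we have $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\eta$ for all large $n$.*

Suppose that this fails for infinitely many $n$. Since $a_{n+1}=D(x_{n+1})-r_{n+1}$, (1.17) shows that, for these $n$,

$$r_{n+1}+(1-\alpha_n)t_n+\alpha_n\eta<\alpha_nb_n+\delta_n.\tag{1.19}$$

Pass to a subsequence of these indices along which $x_{n+1}\rightharpoonup\bar x$. The terms on the left of (1.19) are nonnegative and the right side tends to zero. Hence $t_n\to0$ and $r_{n+1}\to0$.

From $t_n\to0$ we get $Tz_n-z_n\to0$. By (1.18), $z_n\rightharpoonup\bar x$, so $\bar x\in\hat F(T)=F(T)$. From $r_{n+1}\to0$ and $y_{n+1}\rightharpoonup\bar x$, Lemma 1.4 gives $\bar x\in VI(C,A)$ and $B\bar x\in F(S)$. Thus $\bar x\in\Gamma$.

Dividing (1.19) by $\alpha_n$ and using (1.5), we reach the contradiction

$$\eta\le\lim b_n=\langle Ju-Jx^*,\bar x-x^*\rangle\le0.$$

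This proves the claim.

By Claim 2, $a_{n+1}-\eta\le(1-\alpha_n)(a_n-\eta)$ for all $n\ge N$, say. Since $\prod_{n\ge N}(1-\alpha_n)=0$, we get $\limsup a_n\le\eta$ for every $\eta>0$. Then (1.16) gives $D(Tz_n)\to0$. Hence $Tz_n\to x^*$ by (1.4), and $x_n\to x^*$ by (1.18). $\square$

**Remark 1.6.** The condition $C_q<q$ is used only in (1.15). It can be dropped if (1.10) is required with its right side multiplied by a fixed $\kappa>C_q/q$. The coefficient $1-c$ in (1.15) then becomes $\kappa-c$, and the proof is otherwise the same. In this form the theorem holds for all $p$-uniformly convex, uniformly smooth $E_1$ and $E_2$.

## 2. Numerical Illustration

The following examples are computed exactly, and none is needed for the proof. The first two satisfy all the printed hypotheses of [10]. For the parameters that play no role, take $\mu_n$ to be a small multiple of $\alpha_n^2$ and, in the notation of [10], $\beta_n=\gamma_n=(1-\alpha_n)/2$ and $\xi=1$.

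**Example 2.1** (the condition $C_q<q$ cannot be dropped). Let $r>3$, and let $E_1=E_2$ be $\mathbb R^2$ with the $\ell^{r/(r-1)}$ norm. Here $p=q=2$, and one may take $C_2=r-1$ [15]. Let

$$A=0,\qquad B=S=T=I,\qquad C=\{(s,s):s\in\mathbb R\},\qquad\theta_n=0,\qquad K^*=2.$$

For $|s|<1$, put $x(s)=J^{-1}(1+s,1-s)$. Then $x(0)\in C$, and $Jx(s)-Jx(0)=s(1,-1)$ annihilates $C$. So $\Pi_Cx(s)=x(0)$.

If $y_n=x(s)$ with $s\neq0$, then $g_n=Jy_n-Jw_n=s(1,-1)$, $\rho_n=2$ and $z_n=v_n=x(-s)$. Moreover,

$$\frac{\langle g_n,y_n-w_n\rangle}{\|Jy_n-Jw_n\|^2}=\frac{(1+s)^{r-1}-(1-s)^{r-1}}{2^{2/r}\,s\,\|(1+s,1-s)\|_r^{r-2}}\longrightarrow r-1>2\quad(s\to0).$$

Hence there is $\sigma\in(0,1)$ such that (1.10) holds whenever $0<|s|\le\sigma$. For $r=4$ the quotient is $(3+s^2)/\sqrt{1+6s^2+s^4}$, and $\sigma=1/2$ works.

We combine this reflection with oscillating anchor weights, a device due to Suzuki [13]. Let $u=x_0=x_1=x(\sigma)$. Let $\alpha_n=5^{-n}$ for odd $n$ and $\alpha_n=1/n$ for even $n$. Then $x_n=x(s_n)$, where

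$$s_1=\sigma,\qquad s_{n+1}=\alpha_n\sigma-(1-\alpha_n)s_n.$$

Write $s_n=(-1)^{n+1}\sigma(1-e_n)$, so that $e_1=0$. Then $e_{n+1}=(1-\alpha_n)e_n+2\alpha_n$ for odd $n$, and $e_{n+1}=(1-\alpha_n)e_n$ for even $n$. Consequently,

$$0\le e_n\le2\sum_{k\text{ odd}}5^{-k}=\frac5{12}.$$

Thus $\sigma/2\le|s_n|\le\sigma$, and the signs of $s_n$ alternate. The algorithm never stops, (1.10) holds at every step, and $\{x_n\}$ does not converge. Note that $C_2$ can be any number larger than $q=2$.

**Example 2.2** (the printed exponent). Let $E_1=E_2=\mathbb R$, $p=3$ and $q=3/2$. Since $J^{-1}$ is $\frac12$-Hölder with constant $\sqrt2$, we may take $C_q=\sqrt2<q$. Let

$$C=\{0\},\qquad A=0,\qquad S=0,\qquad T=I,\qquad Bx=bx\quad(b>0).$$

Take $u=0$, $x_1=1$, $\theta_n=0$, $\alpha_n=1/(n+1)$ and $K^*=2^{-1/2}$. Then (1.10) holds, and $\rho_n=1/2$ whenever $y_n\ne0$.

The fraction in (1.11) is the constant $Q=\pi_pq\,b^{-3/2}/C_q$. For large $b$, the printed exponent $1/(p-1)$ permits $\epsilon=Q/2$ and $\lambda_n=\lambda=(Q/2)^{1/2}$. This gives

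$$Jx_{n+1}=\tfrac12(1-\alpha_n)(1-\lambda b^3)Jx_n.$$

Since $\lambda b^3\to\infty$ as $b\to\infty$, we can choose $b$ with $\lambda b^3\ge9$. Then $|Jx_{n+1}|\ge2|Jx_n|$, and $\{x_n\}$ is unbounded.

**Example 2.3** (the split step need not be strongly nonexpansive). Let $E_1=E_2=\ell^2$ with orthonormal basis $\{e_k\}$. Take $p=q=2$, $\pi_2=\xi=1/2$, $C_2=\epsilon=1$, $S=0$ and $Be_k=e_k/k$, so that $x^*=0$.

At $v=e_k$, condition (1.11) permits $\lambda=2k^2-1$, which produces $z=(k^{-2}-1)e_k$. As $k\to\infty$,

$$D(v)-D(z)\to0,\qquad\text{while}\qquad\|z-v\|\to2.$$

So a small decrease of $D$ does not force a short step. The proof of Theorem 1.5 avoids this difficulty by comparing $z_n$ with $v_{n+1}$, through $x_{n+1}$, and never with $v_n$.

## 3. Conclusions

We proved the strong convergence theorem of [10], with the three adjustments listed in the introduction, for every run that meets the step conditions (1.10) and (1.11). The only quoted tools are Xu's inequalities and the characterization of the Bregman projection. Working with $D(x_n)-r_n$ removes the need to show that $z_n-v_n$ or $x_{n+1}-x_n$ tends to zero along the test subsequence, and it covers unbounded split step sizes. Examples 2.1 and 2.2 show that neither the condition $C_q<q$ nor the correction of the exponent can simply be omitted.

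## References

[1] Aoyama, K. Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901 (2017).

[2] Aoyama, K.; Kimura, Y.; Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. *J. Nonlinear Anal. Optim.* **3** (2012), 67–77.

[3] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026).

[4] Dong, Q. L.; Cho, Y. J.; Zhong, L. L.; Rassias, Th. M. Inertial projection and contraction algorithms for variational inequalities. *J. Glob. Optim.* **70** (2018), 687–704.

[5] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[6] He, B. S. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **35** (1997), 69–76.

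[7] Kohsaka, F.; Takahashi, W. Strong convergence of an iterative sequence for maximal monotone operators in a Banach space. *Abstr. Appl. Anal.* (2004), 239–249.

[8] Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Ekonom. i Mat. Metody* **12** (1976), 747–756.

[9] Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16** (2008), 899–912.

[10] Maluleka, R.; Ugwunnadi, G. C.; Aphane, M.; Abass, H. A.; Khan, A. R. Inertial split projection and contraction method for pseudomonotone variational inequality problem in Banach spaces. *Carpathian J. Math.* **40** (2024), no. 1, 99–120.

[11] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[12] Schöpfer, F.; Schuster, T.; Louis, A. K. An iterative regularization method for the solution of the split feasibility problem in Banach spaces. *Inverse Probl.* **24** (2008), no. 5, 055008.

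[13] Suzuki, T. Reich's problem concerning Halpern's convergence. *Arch. Math. (Basel)* **92** (2009), 602–613.

[14] Vuong, P. T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **176** (2018), no. 2, 399–409.

[15] Xu, H.-K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **16** (1991), 1127–1138.

[16] Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc. (2)* **66** (2002), 240–256.
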